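# Minimax Estimation of Divergence Measures from Overloaded Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

The divergence estimator of Noshad and Hero quantizes two samples of size $N$ into $L$ cells and hashes the cells into $F$ buckets without resolving collisions. Its analysis needs the load $\lambda=L/F$ to vanish. We determine how large the load can be when the table is processed optimally. The target is the total variation distance, or a power divergence such as KL, between the quantized distributions, for densities with values in $[1-\Delta,1+\Delta]$.

For $L\ge F$, consistent estimation is possible if and only if $L\le\min(F,N)^{1+o(1)}$. For $N\ge F^2$ there is a phase transition at load $\log F$. At load $t\log F$, the minimax MSE is $F^{-(1-t)+o(1)}$ if $0<t<1$, and decays more slowly than every power of $F$ if $t>1$. Above the threshold we find the exact logarithmic rate for power divergences and the exact order for total variation, including the constant when $\lambda/\log F\to\infty$. The lower bounds extend to every linear sketch of the cell masses whose leverage scores are at most $1/(20\log L)$.

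## 1 Introduction

Divergence measures are used to compare data sets throughout statistics and machine learning. For large data sets it is attractive to compute them from a hash table of counts. Noshad and Hero [1] proposed an estimator of this kind that runs in linear time. A first hash function assigns each point to one of $L$ grid cells, and a second assigns the cells at random to $F$ buckets. Cells that share a bucket are merged. The bias bound in [1] charges $O(L/F)$ for these collisions, so it is informative only when the load $\lambda=L/F$ is small.

Minimax divergence estimation from the full sample has been studied for smooth densities [2] and for discrete distributions [3, 4]. Valiant [5] showed that estimating distances on $L$ symbols takes $L^{1-o(1)}$ samples. These results do not account for collisions, which lose information even when the sample is infinite. Guha, Indyk and McGregor [6] proved that many divergences cannot be sketched with small multiplicative error. Here the error is additive and the densities are bounded, so small sketches exist, and the question is whether the hash table is one of them.

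Collisions can be partly undone. Kumar et al. [7] and Chen, Indyk and Woodruff [8] invert them to estimate frequency profiles. A bucket total is approximately a compound Poisson variable of intensity $\lambda$, so the closest statistical problem is decompounding [9]. For that problem, Duval and Kappus [10] allow an intensity that grows like a small multiple of the logarithm of the number of observations. Duval [11] proves impossibility results for intensities that grow polynomially. We know of no earlier matching bounds between these two ranges.

In this paper we give matching bounds for total variation and the power divergences, with densities bounded above and below. For $L\ge F$, the table supports consistent estimation exactly when $L\le\min(F,N)^{1+o(1)}$. With long samples, polynomial accuracy survives up to load $\log F$. Beyond that load, the table reveals the moments of the cell masses up to degree about

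$$K=\frac{\log F}{\log\big(\lambda(1+L/N)\log F\big)},$$

and the minimax error is governed by polynomial approximation of that degree. We also show that, for Hölder densities of low smoothness and long samples, the best use of a table of given size is to overload it by a factor of order $\log F$.

The proofs borrow several ideas. The duality between moment matching and polynomial approximation comes from [12, 13, 14], and Bernstein's constant appears in a minimax risk in the work of Cai and Low [13]. Logarithmic inversion and exponential tilting come from decompounding [9, 10]. Hiding a coordinate of small leverage behind noise is used in sketching lower bounds such as [15]. The main new step is Lemma 4.5. It shows that *bounded* noise in some cells hides the high moments of all the other cells at once, with the sharp dependence on the degree.

## 2 Hash-Based Estimation under Collisions

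In this section we define the problem and state the results for a single table. The lower bounds of Theorems 2.1–2.3 are proved in Section 4, and the remaining proofs are in the Appendix.

Fix $\Delta\in(0,1)$. Let $f_1,f_2$ be densities on $[0,1]^d$ with values in $I=[1-\Delta,1+\Delta]$. Their f-divergence is

$$D_g(f_1\|f_2)=\int\varphi(f_1,f_2),\qquad \varphi(a,b)=b\,g(a/b).$$

Throughout the paper, $g$ is one of the following.

- **Total variation:** $g(u)=|u-1|/2$.
- **Power divergence:** $g(u)=(u^\alpha-1)/(\alpha(\alpha-1))$ for real $\alpha\notin\{0,1\}$, with $g(u)=u\log u$ for $\alpha=1$ and $g(u)=-\log u$ for $\alpha=0$. Up to scaling, these include the KL, squared Hellinger and $\chi^2$ divergences.

**Definition (Hash table).** Let $1/\epsilon$ be an integer, and divide the cube into $L=\epsilon^{-d}$ cells of side $\epsilon$. Let $z_x=(a_x,b_x)\in I^2$ be the average of $(f_1,f_2)$ on cell $x$. The divergence between the quantized distributions is

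$$D(z)=\frac1L\sum_{x=1}^L\varphi(z_x).$$

Let $H:[L]\to[F]$ be a uniformly random function, with buckets $B_i=H^{-1}(i)$. Independently, draw $N$ points from each density. The *table* is $(N_i,M_i)_{i\le F}$, where $N_i$ and $M_i$ count the points of the two samples whose cells lie in $B_i$. We allow $N=\infty$, which means that the exact bucket masses are observed.

**Definition (Minimax MSE).** Call $z\in(I^2)^L$ *admissible* if its average is $(1,1)$. Define

$$R=\inf_{\widehat D}\ \sup_{z\text{ admissible}}\mathbb E\big(\widehat D-D(z)\big)^2,$$

where the expectation includes $H$, and estimators may be randomized.

Theorems 2.1–2.3 hold whether or not the estimator is given $H$. Our estimators use only the table, and our lower bounds allow $H$ to be known.

Limits are taken along sequences with $F,N\to\infty$, and logarithms are natural. Constants $c,C$ may depend on $g$, $\Delta$ and any parameters declared fixed. We write

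$$\lambda=\frac LF,\qquad \Lambda=\lambda\Big(1+\frac LN\Big),\qquad K=\frac{\log F}{\log(\Lambda\log F)},\qquad \rho(\delta)=\frac{1+\sqrt{1-\delta^2}}{\delta}.$$

Bernstein [16] proved that the error of best uniform approximation of $|u|$ on $[-1,1]$ by polynomials of degree $k$ is $(\beta_*+o(1))/k$, where $\beta_*\approx0.2802$.

**Theorem 2.1.** Let $L\ge F$. Then $R\to0$ if and only if $L\le\min(F,N)^{1+o(1)}$.

**Theorem 2.2.** Let $\lambda/\log F\to t\in(0,1)$ and $N\ge F^2$. Then

$$R=F^{-(1-t)+o(1)}.$$

For power divergences it suffices that $N\ge F^{1+c}$ for some fixed $c>0$.

**Theorem 2.3.** Let $\liminf\lambda/\log F>1$ and $K\to\infty$.

(a) For every power divergence,
$$R=\rho(\Delta)^{-(2+o(1))K}.$$

(b) For total variation, $R\asymp K^{-2}$. If also $\lambda/\log F\to\infty$, then
$$R=(1+o(1))\Big(\frac{\beta_*\Delta}{K}\Big)^2.$$

**Remark 1.** Consider total variation with $N\ge F^2$. The minimax root MSE is $F^{-1/4+o(1)}$ at load $\frac12\log F$. At load $2\log F$ it has order $\log\log F/\log F$, however many samples are taken.

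**Remark 2.** The choice in [1] is $F=c_HN$ with $c_H$ fixed. Theorems 2.1 and 2.3 cover this case, with $\Lambda\asymp\lambda^2$. Thus the condition $L=o(N)$ in [1] can be relaxed to $L\le N^{1+o(1)}$ by changing the estimator, and no further.

Algorithm 1 attains the upper bounds in Theorems 2.1 and 2.3.

> **Algorithm 1: Cumulant estimator of f-divergence**
>
> **Input:** the table and a degree $k$.
>
> 1. Subsample each sample to an independent $\mathrm{Poisson}(N/2)$ size. If either size exceeds $N$, output $0$. Call the new counts $N_i',M_i'$, and set $n=N/(2L)$.
> 2. For $\zeta\in\mathbb C^2$, define $\widehat G(\zeta)=F^{-1}\sum_i(1+\zeta_1/n)^{N_i'}(1+\zeta_2/n)^{M_i'}$.
> 3. Let $c_j$ be the $j$th cumulant of $\mathrm{Bernoulli}(1/F)$. Set $\widehat m_{\mathbf 0}=1$, and $\widehat m_{\mathbf j}=\partial^{\mathbf j}\log\widehat G(0)/(Lc_{|\mathbf j|})$ for $1\le|\mathbf j|\le k$.
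> 4. Let $\sum_{\mathbf j}p_{\mathbf j}z^{\mathbf j}$ be a best uniform approximation of $\varphi$ on $I^2$ of total degree $k$.
>
> **Output:** $\sum_{\mathbf j}p_{\mathbf j}\widehat m_{\mathbf j}$, clipped to the range of $\varphi$ on $I^2$.

We next return to the unquantized divergence. Fix $d$, $\gamma\in(0,1]$ and $G_0>0$. As in Theorem 2.1 of [1], assume that both densities satisfy $|f(y)-f(y')|\le G_0\|y-y'\|^\gamma$. Let $R_\gamma$ be the minimax MSE for $D_g(f_1\|f_2)$ over this class. The infimum is now taken over the cell side $\epsilon$ and over all estimators that see the table but not $H$.

**Theorem 2.4.** Put $\gamma_g=\gamma$ for total variation and $\gamma_g=2\gamma$ for power divergences. If $2\gamma_g<d$ and $N\ge F^2$, then

$$R_\gamma\asymp(F\log F)^{-2\gamma_g/d}.$$

This rate is attained at a load of order $\log F$. It is not attained at any load $o(\log F)$.

## 3 Sketch-Based Divergence Estimation

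One might try to escape Theorem 2.3 by using several tables, random signs or dense projections. Each of these is a linear sketch of the vectors $a=(a_x)$ and $b=(b_x)$.

Let $A$ be a random real matrix with $L$ columns, whose law does not depend on $z$. The total mass is known, so we include the all-ones vector among the rows. Let $P$ be the orthogonal projection onto the row space. The *leverage score* of cell $x$ is $P_{xx}$. For a single table it is the reciprocal of the size of the bucket containing $x$. In this section the estimator is given $A$ and the exact sketches $Aa$ and $Ab$.

**Theorem 3.1.** Let $L\to\infty$ and $m\ge20\log L$. Suppose that $\max_xP_{xx}\le1/m$ with probability $1-o(1)$, and put $K'=\log L/\log(m\log L)$.

If $K'$ is bounded, the minimax MSE for $D(z)$ stays bounded away from zero. If $K'\to\infty$, it is at least

- $\rho(\Delta)^{-(2+o(1))K'}$ for power divergences;
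- $c/K'^2$ for total variation;
- $(1-o(1))(\beta_*\Delta/K')^2$ for total variation, when $m/\log L\to\infty$.

The following corollary applies to the Count-Min sketch [17] with a fixed number of rows.

**Corollary 3.2.** Let $N=\infty$, $\lambda/\log F\to\infty$ and $K\to\infty$. Suppose that the estimator receives a fixed number $J$ of independent tables on the same cells, together with their hash functions. Then the minimax MSE still has the asymptotics of Theorem 2.3.

**Remark 3.** Some condition on the leverage scores is necessary. A sketch that records $F$ randomly chosen cells and discards the rest has MSE $O(1/F)$ for every $L\ge F$. Its recorded cells have leverage one.

## 4 Proofs

In this section we prove the lower bounds of Theorems 2.1–2.3. We use two standard facts.

**(F1)** If a polynomial of degree $k\ge1$ is bounded by $1$ on a fixed interval or square, then the absolute values of its coefficients sum to at most $C^k$. This follows from its Chebyshev expansion.

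**(F2)** Let $v$ be continuous on $[-1,1]$, at uniform distance $E$ from the polynomials of degree less than $k$. Then there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments of all orders less than $k$, such that $\int v\,d(\mu_1-\mu_0)=2E$ [12, 14].

Let $E_k$ be the error of best uniform approximation of $\varphi$ on $I^2$ by polynomials of total degree $k$. Set $e=(1,-1)$ for total variation, $e=(1,0)$ if $\alpha\le1/2$, and $e=(0,1)$ if $\alpha>1/2$. Put $\psi(y)=\varphi((1,1)+ye)$.

**Lemma 4.1.** Fix $\delta\in(0,\Delta)$. For each $k\ge2$ there are mean-zero probability measures $\mu_0,\mu_1$ on $[-1,1]$, with equal moments of orders less than $k$, such that

$$\Gamma_k:=\int\psi(\delta s)\,d(\mu_1-\mu_0)(s)\ge e^{-Ck}.$$

Moreover:

(a) For total variation, $E_k\le(\beta_*+o(1))\Delta/k$ and $\Gamma_k=(2\beta_*+o(1))\delta/k$.

(b) For a power divergence and fixed $1<\rho_1<\rho(\Delta)$ and $\rho_2>\rho(\delta)$, we have $E_k\le C\rho_1^{-k}$ and $\Gamma_k\ge c\rho_2^{-k}$.

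**Proof.** For total variation, $\varphi(a,b)=|(a-b)/2|$ and $\psi(y)=|y|$. Apply Bernstein's theorem and (F2), and symmetrize the two measures.

For a power divergence, $\varphi(1+\Delta u,1+\Delta v)$ is holomorphic when $u$ and $v$ lie inside the Bernstein ellipse with parameter $\rho(\Delta)$. Indeed, this ellipse has semi-major axis $1/\Delta$, so both arguments of $\varphi$ have positive real part. The Chebyshev coefficient of index $(i,j)$ is therefore $O(r^{-i-j})$ for every $1<r<\rho(\Delta)$. This gives the bound on $E_k$.

Up to an affine term and a nonzero factor, $\psi(-\delta s)$ is either $\log(1-\delta s)$ or $(1-\delta s)^\nu$ with $\nu\le1/2$ and $\nu\neq0$. The Taylor coefficients of positive order of each of these functions have one sign. For fixed $\delta'\in(0,\delta)$, the $j$th has modulus at least $c\delta'^j$. Monomials have nonnegative Chebyshev coefficients. Hence the $k$th Chebyshev coefficient has modulus at least $c$ times that of $1/(1-\delta's)$, which is

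$$2\rho(\delta')^{-k}\big/\sqrt{1-\delta'^2}.$$

The distance to the polynomials of degree less than $k$ is at least half the modulus of the $k$th Chebyshev coefficient. Apply (F2), and then average each of the two measures with the reflection of $\mu_0$. This makes both means zero and halves the gap. ∎

**The priors.** Fix $\eta,\tau\in(0,1)$ and $\delta\in(0,\Delta)$. For $\theta\in[0,1]$, let

$$\pi_\theta=\tau\,\mathrm{Unif}[-1,1]+(1-\tau)\big((1-\theta)\mu_0+\theta\mu_1\big).$$

Independently of $H$, label each cell *noise* with probability $\eta$ and *signal* otherwise. A signal cell receives $T_x=\delta S_x$ with $S_x\sim\pi_\theta$. A noise cell receives $T_x=\delta U_x$, where $U_x$ has the even density $q$ on $[-1,1]$ constructed in Lemma 4.4. All choices are independent. With $\overline T=L^{-1}\sum_xT_x$, set

$$z_x=\Big(\frac{1+e_1T_x}{1+e_1\overline T},\ \frac{1+e_2T_x}{1+e_2\overline T}\Big).\tag{1}$$

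The $T_x$ are bounded and centered, and $\varphi$ is Lipschitz on $I^2$. Thus $z$ is admissible with probability $1-o(1)$, and

$$D(z)=d_\theta+O_P(L^{-1/2}),\qquad d_\theta-d_{\theta'}=(\theta-\theta')(1-\eta)(1-\tau)\Gamma_k,\tag{2}$$

where $d_\theta=\mathbb E_\theta\psi(T_1)$.

**Lemma 4.2.** Consider two priors and two numbers $d^{(0)},d^{(1)}$ at distance $\Gamma$. Suppose that under prior $j$, with probability $1-o(1)$, the parameter is admissible and the target is within $o(\Gamma)$ of $d^{(j)}$. If the total variation distance between the two laws of the data tends to zero, then the minimax MSE is at least $(1/4-o(1))\Gamma^2$.

**Proof.** Put $\ell_j=\min(|\widehat D-d^{(j)}|,\Gamma)^2$. Pointwise, $\ell_0+\ell_1\ge\Gamma^2/2$, so $\mathbb E_0\ell_0+\mathbb E_1\ell_1\ge(1/2-o(1))\Gamma^2$. On the stated event, $\ell_j$ exceeds the squared error by at most $o(\Gamma^2)$. The complement of that event contributes $o(\Gamma^2)$. ∎

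By (2), the first hypothesis holds for our priors whenever $\Gamma\sqrt L\to\infty$. The next lemma reduces the second to a derivative bound. For $V\in C^k$, define

$$\|V\|_{(k)}=\frac1{k!}\sup_s\sum_x|\partial_x^kV(s)|,$$

where $x$ runs over the coordinates of $s$, and each coordinate ranges over $[-1,1]$.

**Lemma 4.3.** If $S$ has independent coordinates with law $\pi_\theta$, then

$$\Big|\frac d{d\theta}\mathbb E_\theta V(S)\Big|\le\frac{4k}\tau\|V\|_{(k)}.$$

**Proof.** Write $S^{x\to y}$ for $S$ with coordinate $x$ replaced by $y$. The derivative equals

$$(1-\tau)\sum_x\mathbb E_\theta\int V(S^{x\to y})\,d(\mu_1-\mu_0)(y).$$

Expand in $y$ about $0$ with integral remainder. The polynomial part cancels because the moments match. So the inner integral has modulus at most

$$\frac2{(k-1)!}\int_{-1}^1|\partial_x^kV(S^{x\to y})|\,dy.$$

Since $\pi_\theta$ dominates $\tau/2$ times Lebesgue measure on $[-1,1]$, the expectation of the last integral is at most $(2/\tau)\mathbb E_\theta|\partial_x^kV(S)|$. Sum over $x$. ∎

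The noise must be bounded, and its derivatives must be small relative to its density. We use the classical iterated convolution [18, §1.3] and a Landau–Kolmogorov argument.

**Lemma 4.4.** For each $k\ge2$ there is an even density $q\in C^{2k}(\mathbb R)$, positive exactly on $(-1,1)$, such that the functions $h_j=q^{(j)}/(j!\,q)$ satisfy

$$\int h_j^2\,q\le(C\log^3k)^j,\qquad1\le j\le k.$$

**Proof.** Put $\ell=\sum_{i=1}^{2k+2}1/i$. Let $q$ be the convolution of the uniform densities on $[-1/(i\ell),1/(i\ell)]$ for $1\le i\le2k+2$. It has the stated support and smoothness. It is even, and nonincreasing on $[0,\infty)$.

The derivative of the $i$th factor is a measure of total variation $i\ell$. Differentiating factors $2,\dots,j+1$ gives $\|q^{(j)}\|_\infty\le(j+1)!\,\ell^{j+1}$ for $j\le2k$.

Let $y\in[0,1)$, $r>0$ and $1\le j\le k$. By monotonicity, the Taylor polynomial of $q$ at $y$ of degree $2j-1$ is bounded on $[y,y+r]$ by $q(y)+(2j+1)\ell^{2j+1}r^{2j}$. By (F1),

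$$\frac{|q^{(j)}(y)|}{j!}\,r^j\le C^j\big(q(y)+(2j+1)\ell^{2j+1}r^{2j}\big).$$

Choose $r$ to make the two terms equal. This gives $h_j(y)^2q(y)\le(C\ell^3)^j$. Integrate, using symmetry and $\ell\le C\log k$. ∎

Call a matrix $W$ *$m$-spread* if its entries have modulus at most $1/m$, its rows and columns have squared Euclidean norm at most $1/m$, and its operator norm is at most $1$.

**Lemma 4.5.** Let $W$ be $m$-spread with at most $L$ columns, and let $U$ have independent coordinates with density $q$. For $\kappa>0$ and measurable $u$ with $|u|\le1$, the function $V(s)=\mathbb E\,u(\kappa Ws+U)$ satisfies

$$\|V\|_{(k)}^2\le Lm\left(\frac{C\kappa^2(m+k)\log^3k}{m^2k}\right)^k.$$

**Proof.** Let $\mathbf q$ be the joint density of $U$, and let $v_x$ be column $x$ of $W$. Differentiate $V(s)=\int u(y)\mathbf q(y-\kappa Ws)\,dy$ under the integral. For suitable signs $\sigma_x$,

$$\frac1{k!}\sum_x|\partial_x^kV(s)|\le\frac{\kappa^k}{k!}\Big\|\sum_x\sigma_x\partial_{v_x}^k\mathbf q\Big\|_1=\kappa^k\,\mathbb E\Big|\sum_{|\mathbf j|=k}b_{\mathbf j}\prod_wh_{j_w}(U_w)\Big|,\tag{3}$$

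where $b_{\mathbf j}=\sum_x\sigma_xv_x^{\mathbf j}$ and $h_0=1$.

In $L^2(q)$, the function $h_0$ is orthogonal to $h_1,\dots,h_k$. By Cauchy–Schwarz,

$$\Big\|\sum_{j\ge1}y_jh_j\Big\|^2\le\sum_{j\ge1}2^jy_j^2\|h_j\|^2.$$

So the Gram matrix of $h_0,\dots,h_k$ is at most $\mathrm{diag}\big((C\log^3k)^j\big)_{j=0}^k$ in the positive semidefinite order. Tensor powers preserve this order. Hence the square of the right side of (3) is at most

$$(C\kappa^2\log^3k)^k\sum_{|\mathbf j|=k}b_{\mathbf j}^2.\tag{4}$$

Put $p_j(x,y)=\sum_wW_{wx}^jW_{wy}^j$. The expansion of the complete homogeneous symmetric polynomial in power sums gives

$$\sum_{|\mathbf j|=k}v_x^{\mathbf j}v_y^{\mathbf j}=\frac1{k!}\sum_{\pi\in\mathfrak S_k}\ \prod_{\text{cycles }\mathcal C\text{ of }\pi}p_{|\mathcal C|}(x,y).$$

For $j\ge2$, the $j$th absolute powers of the entries in any row or column sum to at most $m^{1-j}$. Also, $p_1(x,y)=\langle v_x,v_y\rangle$. Therefore

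$$|p_j(x,y)|\le m^{1-2j}\quad(j\ge1),$$

$$\sum_y|p_j(x,y)|\le m\cdot m^{1-2j}\quad(j\ge2),\qquad\sum_yp_1(x,y)^2=\|W^\top v_x\|^2\le m\cdot m^{-2}.$$

Since $k\ge2$, every permutation has a cycle of length at least two or has two fixed points. Use that cycle, or those two fixed points, for the sum over $y$. Bound the other factors pointwise. This gives

$$\sum_{|\mathbf j|=k}b_{\mathbf j}^2\le\frac{Lm}{k!}\sum_{\pi\in\mathfrak S_k}m^{\mathrm{cyc}(\pi)-2k}=Lm\,\frac{m(m+1)\cdots(m+k-1)}{k!\,m^{2k}}\le Lm\Big(\frac{3(m+k)}{m^2k}\Big)^k.$$

Substitute this into (4). ∎

We now apply the lemma to the table. Let $r_i$ be the number of noise cells in $B_i$, and let $\Sigma_i=\sum_{x\in B_i}T_x$. We use the Chernoff bound for a binomial variable with mean $\mu$. The probability of being at most $r<\mu$, or at least $r>\mu$, is at most $\exp(r-\mu)(\mu/r)^r$.

**Lemma 4.6.** Let $\mathcal T$ be the total variation distance between the laws of $(H,\text{table})$ under $\theta=0$ and $\theta=1$.

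(a) If $\liminf\eta\lambda/\log F>1$ and $2\le k\le\lambda$, then
$$\mathcal T\le o(1)+\lambda\sqrt F\Big(\frac{C\log^3k}{\Lambda k}\Big)^{k/2}.$$

(b) For every load and finite $N$, we have $\mathcal T\le o(1)+L(CN/L)^{k/2}$.

**Proof.** *Collision noise.* Assume the hypothesis of (a). By the Chernoff bound there is a $c>0$ such that, with probability $1-o(1)$, every bucket satisfies

$$c\lambda\le r_i\le|B_i|\le m:=8\lambda.\tag{5}$$

Condition on $H$ and on labels satisfying (5). Index the rows of $W$ by noise cells and its columns by signal cells. Put $\kappa=8/c$. Set $\kappa W_{wx}=1/r_i$ if $w,x\in B_i$, and $W_{wx}=0$ if they lie in different buckets. Then $W$ is block diagonal, its blocks have at most $m$ rows and columns, and its entries lie in $[0,1/m]$. So it is $m$-spread.

The sum of $(\kappa WS+U)_w$ over the noise cells of $B_i$ is $\Sigma_i/\delta$. By Lemmas 4.3 and 4.5, the two laws of $(H,\Sigma_1,\dots,\Sigma_F)$ are at distance at most

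$$o(1)+\lambda\sqrt F\Big(\frac{C\log^3k}{\lambda k}\Big)^{k/2}.\tag{6}$$

By (1), these variables determine the bucket masses, from which the table can be simulated. This proves (a) when $N\ge L$.

*Sampling noise.* Let $N$ be finite and put $n'=2N/((1-\Delta)L)$. Consider independent Poisson counts with means $n'(|B_i|+e_1\Sigma_i)$ and $n'(|B_i|+e_2\Sigma_i)$. Each of the two totals has mean at least $2N$. Subsampling therefore simulates the table, except with probability $o(1)$.

Condition on $H$, the labels and $U$. Let $V(s)$ be the expectation, given $S=s$, of a function $u$ of these counts with $|u|\le1$. Changing $s_x$ by $y$, for $x\in B_i$, produces a likelihood ratio $\ell_i(y)=\sum_jQ_{i,j}y^j$. It depends only on the counts in bucket $i$. The Poisson generating function gives

$$\mathbb E\,\ell_i(y)\ell_i(y')=\exp(\iota_iyy'),\qquad\iota_i\le\frac{2n'}{(1-\Delta)|B_i|}.$$

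Thus the $Q_{i,k}$ are independent and centered, with variances $\iota_i^k/k!$. Since $\partial_x^kV=k!\,\mathbb E[uQ_{i,k}]$, Cauchy–Schwarz yields

$$\|V\|_{(k)}^2\le\frac1{k!}\sum_{i:B_i\ne\emptyset}|B_i|^2\Big(\frac{CN}{L|B_i|}\Big)^k.$$

Apply Lemma 4.3. Using (5) gives (a) for $N<L$. Using only $|B_i|\ge1$ and $\sum_i|B_i|^2\le L^2$ gives (b). ∎

**Proof of Theorem 2.1 (necessity).** If the condition fails, then along a subsequence either $L\ge F^{1+c}$ or $L\ge N^{1+c}$. Take $\eta=\tau=1/2$ and a large fixed $k$. Lemma 4.6(a) in the first case, and Lemma 4.6(b) in the second, give $\mathcal T\to0$. The gap in (2) is a positive constant. By Lemma 4.2, $R$ stays bounded away from zero along the subsequence. ∎

**Proof of Theorem 2.2 (lower bound).** Fix $\eta\in(0,1)$, $\tau=1/2$ and $\xi\in(0,\eta t/2)$. Set

$$k=\Big\lceil\frac{2\log F}{\log\log F}\Big\rceil,\qquad r_0=\sqrt{\log F},\qquad h=F^{-(1-\eta t)/2-\xi}.$$

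We compare $\theta=1/2$ with $\theta=1/2+h$. Call bucket $i$ *thin* if $r_i<r_0$, and *thick* otherwise.

By the Chernoff bound, the expected number of signal cells in thin buckets is at most $F^{1-\eta t+o(1)}$. So with probability $1-o(1)$ there are $o(h^{-2})$ such cells, and all buckets have size at most $m=8\log F$. Condition on $H$ and on labels with these properties. The values in the thin and thick buckets are then independent.

Reveal all values in the thin buckets. Since $\chi^2(\pi_{1/2+h}\|\pi_{1/2})\le4h^2$, the two laws of these values are at distance $o(1)$.

On the thick buckets, define $W$ as in Lemma 4.6, now with $\kappa=m/r_0$. It is $m$-spread, and Lemma 4.5 gives

$$\|V\|_{(k)}^2\le Lm\Big(\frac{C(\log\log F)^4}{\log F}\Big)^k=F^{-1+o(1)}.$$

By Lemma 4.3, the two laws of the thick bucket sums are also at distance $o(1)$.

The gap in (2) is $\Gamma=hF^{-o(1)}$, and $\Gamma\sqrt L\to\infty$. Lemma 4.2 gives $R\ge F^{-(1-\eta t)-2\xi-o(1)}$. Let $\eta\uparrow1$ and $\xi\downarrow0$. ∎

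**Proof of Theorem 2.3 (lower bound).** Fix $\eta<1$ with $\liminf\eta\lambda/\log F>1$. Fix $\xi>0$ and put $k=\lceil(1+\xi)K\rceil$. Then $k=O(\log F/\log\log F)$, so $k\le\lambda$ for large $F$. Since $K\to\infty$,

$$\log(F\lambda^2)=(1+o(1))\log F,\qquad\log\frac{\Lambda k}{C\log^3k}=(1+o(1))\log(\Lambda\log F).$$

Lemma 4.6(a) gives $\mathcal T\le o(1)+F^{-\xi/2+o(1)}$. Also $\Gamma_k\ge F^{-o(1)}$, so $\Gamma_k\sqrt L\to\infty$. By Lemma 4.2,

$$R\ge(1/4-o(1))(1-\eta)^2(1-\tau)^2\Gamma_k^2.\tag{7}$$

For power divergences, use Lemma 4.1(b) and let $\xi\downarrow0$, $\delta\uparrow\Delta$ and $\rho_2\downarrow\rho(\Delta)$.

For total variation, Lemma 4.1(a) gives $R\ge cK^{-2}$. If $\lambda/\log F\to\infty$, then every fixed $\eta\in(0,1)$ is allowed. Letting $\eta,\tau,\xi\downarrow0$ and $\delta\uparrow\Delta$ gives the stated constant. ∎

## 5 Discussion

Table 1 summarizes the results when the sample is long enough that collisions are the main source of error.

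**Table 1.** Minimax MSE for $D(z)$ when $N\ge F^2$. In the two middle rows, $K\sim\log F/\log(\lambda\log F)$.

| Load $\lambda$ | Power divergences | Total variation |
|---|---|---|
| $t\log F$, $0<t<1$ | $F^{-(1-t)+o(1)}$ | $F^{-(1-t)+o(1)}$ |
| $t\log F$, $t>1$ | $\rho(\Delta)^{-(2+o(1))K}$ | $\Theta(K^{-2})$ |
| $\log F\ll\lambda\le F^{o(1)}$ | $\rho(\Delta)^{-(2+o(1))K}$ | $(1+o(1))(\beta_*\Delta/K)^2$ |
| $\lambda\ge F^c$, $c>0$ | $\Theta(1)$ | $\Theta(1)$ |

The threshold is that of the coupon collector problem. At load $t\log F$ with $t<1$, about $F^{1-t}$ buckets are nearly empty. Theorem 2.2 says that these buckets determine the exponent, and that all the others together cannot improve it. When $t>1$ there are no such buckets, and the optimal estimator uses cumulants.

The results have several limits. We do not resolve the window $\lambda\sim\log F$, or loads below it with short samples. The exact constants use the symmetric range $I$, and the table results assume a fully random hash function. Theorem 3.1 concerns sketches of exact masses. The hard densities are at most Lipschitz, so we make no claim about the classes of higher smoothness used for the ensemble estimator in [1]. We have not optimized running time.

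## 6 Conclusion

For bounded densities, we determined how many unresolved collisions the table of [1] can tolerate when estimating total variation or a power divergence. With long samples, polynomial accuracy ends at load $\log F$, and consistency ends when the load becomes a power of $F$. The same obstruction applies to all linear sketches with small leverage scores. Extending the lower bounds to densities of higher smoothness remains open.

## A. Upper Bound Proofs

If $N=\infty$, first simulate a table with $\max(L,F^2)$ samples. This changes $\Lambda$ by a factor of at most two. So we may assume that $N$ is finite.

Step 1 of Algorithm 1 can be carried out from the table, and it fails with probability at most $2e^{-cN}$. All outputs are clipped. At an additive cost of $Ce^{-cN}$ in the root MSE, we may therefore assume the following. Given $H$, the counts $(N_i',M_i')$ are independent Poisson variables with mean vector $n\sum_{x\in B_i}z_x$.

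Put $p=1/F$. For $\zeta\in\mathbb C^2$, define

$$u_x=e^{\zeta\cdot z_x}-1,\qquad G(\zeta)=\prod_x(1+pu_x),\qquad\zeta_l^*=2\operatorname{Re}\zeta_l+|\zeta_l|^2/n\quad(l=1,2).$$

**Lemma A.1.** If $p|u_x|\le1/4$ for all $x$, then $\mathbb E|\widehat G(\zeta)-G(\zeta)|^2\le G(\zeta^*)/F$.

**Proof.** Let $Z_i=(1+\zeta_1/n)^{N_i'}(1+\zeta_2/n)^{M_i'}$. Averaging over the counts and then over $H$ gives $\mathbb EZ_i=G(\zeta)$ and $\mathbb E|Z_i|^2=G(\zeta^*)$. For $i\ne j$,

$$\mathbb EZ_i\overline{Z_j}=\prod_x(1+2p\operatorname{Re}u_x)\le\prod_x|1+pu_x|^2=|G(\zeta)|^2,$$

because all factors are positive. So the covariances are nonpositive. ∎

**Lemma A.2.** Let $\lambda\ge1$, $k\ge2$ and $k!\le\sqrt F$. For large $F$, Algorithm 1 has root MSE at most

$$E_k+F^{-1/2}\Big(\frac{Ck^2\Lambda}{\min(k,\lambda)}\Big)^{k/2}+Ce^{-cN}.$$

**Proof.** Put $r^2=\min(k,\lambda)/\Lambda$, so that $r\le1$ and $r^2/n\le2$. Let $|\zeta_1|,|\zeta_2|\le r$, and write $w_x=(|\zeta_1|^2a_x+|\zeta_2|^2b_x)/n$. Then $|u_x|\le Cr$, and

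$$e^{\zeta^*\cdot z_x}-1-2\operatorname{Re}u_x=|u_x|^2+|1+u_x|^2(e^{w_x}-1)\le Cr^2(1+1/n).$$

Also $|1+pu_x|^2\ge1+2p\operatorname{Re}u_x\ge1/2$. It follows that

$$G(\zeta^*)/|G(\zeta)|^2\le e^{C\Lambda r^2}\le C^k.$$

Let $\mathcal E$ be the supremum of $|\widehat G/G-1|$ on the polydisc of radius $r/2$. Lemma A.1 and Cauchy's integral formula on the torus of radius $r$ give $\mathbb E\mathcal E^2\le C^k/F$.

On the event $\mathcal E\le1/2$, the function $\log(\widehat G/G)$ is holomorphic on the smaller polydisc and bounded there by $2\mathcal E$. Hence, for $|\mathbf j|\le k$,

$$|\partial^{\mathbf j}\log\widehat G(0)-\partial^{\mathbf j}\log G(0)|\le2\mathcal E\,k!\,(2/r)^k.$$

The product formula for $G$ gives the exact identity

$$\partial^{\mathbf j}\log G(0)=c_{|\mathbf j|}\sum_xz_x^{\mathbf j},\qquad|\mathbf j|\ge1.$$

For complex $|y|\le1$, we have $\log(1+p(e^y-1))=p(e^y-1)+O(p^2)$. So $|c_j-p|\le Cj!\,p^2\le p/2$ for $1\le j\le k$. Therefore

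$$\Big|\widehat m_{\mathbf j}-\frac1L\sum_xz_x^{\mathbf j}\Big|\le4\mathcal E\,(2k/r)^k.$$

By (F1), $\sum_{\mathbf j}|p_{\mathbf j}|\le C^k$. This gives the claimed bound on the event $\mathcal E\le1/2$. The complement has probability at most $C^k/F$, and the output is clipped. ∎

**Proof of Theorem 2.1 (sufficiency).** The hypothesis gives $\Lambda=F^{o(1)}$. For each fixed $k$, Lemma A.2 gives $\limsup\sqrt R\le E_k$. Finally, $E_k\to0$ as $k\to\infty$. ∎

**Proof of Theorem 2.3 (upper bound).** Fix $\xi\in(0,1)$ and take $k=\lfloor(1-\xi)K\rfloor$. Since $\Lambda\ge\log F$, we have $k\le\log F/(2\log\log F)$. So $k\le\lambda$ and $k!\le\sqrt F$. For large $F$,

$$(Ck\Lambda)^k\le(\Lambda\log F)^k\le F^{1-\xi}.$$

Also, $K\to\infty$ implies $N\ge F^{1-o(1)}$. Lemma A.2 therefore gives $\sqrt R\le E_k+O(F^{-\xi/2})$. The bounds on $E_k$ in Lemma 4.1 are $F^{-o(1)}$, so they dominate the second term. Let $\xi\downarrow0$, and for power divergences let $\rho_1\uparrow\rho(\Delta)$. ∎

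**Proof of Theorem 2.2 (upper bound).** We first estimate $\Phi(\zeta)=L^{-1}\sum_xe^{\zeta\cdot z_x}$. Put $\sigma=(\log\log F)/(1-\Delta)$. Consider

$$\zeta=(-\sigma+i\omega_1,-\sigma+i\omega_2),\qquad\omega\in[-\Omega,\Omega]^2,\qquad\Omega^2\le n.$$

For large $F$ we have $\sigma^2\le n$ and $\zeta_l^*\le-\sigma$. So both $|e^{\zeta\cdot z_x}|$ and $e^{\zeta^*\cdot z_x}$ are at most $(\log F)^{-2}$. With $p'=p/(1-p)$,

$$\frac{G(\zeta)}{(1-p)^L}=\prod_x\big(1+p'e^{\zeta\cdot z_x}\big)=1+o(1),$$

and the same holds at $\zeta^*$. By Lemma A.1, $\widehat G(\zeta)/(1-p)^L$ estimates this product with MSE at most $Ce^\lambda/F$.

Project this estimate onto the disc of radius $1/2$ about $1$, take the principal logarithm, and divide by $Lp'$. Call the result $\widehat\Phi(\zeta)$. The logarithm is $2$-Lipschitz on the disc, and the logarithm of the product is $Lp'\Phi(\zeta)+O(Lp'^2)$. Hence

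$$\mathbb E|\widehat\Phi(\zeta)-\Phi(\zeta)|^2\le Ce^\lambda/F=F^{-(1-t)+o(1)}.\tag{8}$$

Extend $\varphi$ from $I^2$ to a compactly supported Lipschitz function on $\mathbb R^2$, and put $\varphi_\sigma(a,b)=e^{\sigma(a+b)}\varphi(a,b)$. Its Lipschitz and Sobolev $H^1$ norms are at most $(\log F)^C$. Fix a probability density with a finite first moment whose Fourier transform is supported in $[-1,1]^2$. Convolving $\varphi_\sigma$ with this density at scale $1/\Omega$ gives, uniformly in $y\in\mathbb R^2$,

$$\varphi_\sigma(y)=\int_{[-\Omega,\Omega]^2}\chi(\omega)e^{i\omega\cdot y}\,d\omega+O\Big(\frac{(\log F)^C}{\Omega}\Big),\qquad\int|\chi|\le(\log F)^C\sqrt{\log\Omega}.\tag{9}$$

The last bound follows from Plancherel's theorem and Cauchy–Schwarz with weight $1+|\omega|^2$.

Evaluate (9) at $z_x$, multiply by $e^{-\sigma(a_x+b_x)}\le1$, and average over $x$. This shows that $D(z)=\int\chi(\omega)\Phi(\zeta)\,d\omega$, up to the error in (9). We estimate it by the clipped real part of $\int\chi(\omega)\widehat\Phi(\zeta)\,d\omega$. If $N\ge F^2$, take $\Omega^2=F/(2\log F)$. Then (8), (9) and Minkowski's inequality give MSE at most $F^{-(1-t)+o(1)}$.

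For a power divergence with $N\ge F^{1+c}$, choose a smooth compactly supported extension of $\varphi$. Truncate the Fourier integral of $\varphi_\sigma$ at $\Omega=F^{c/3}$. For every fixed $j$, the truncation error is at most $(\log F)^{C_j}\Omega^{-j}$, and $\int|\chi|\le(\log F)^C$. The same conclusion follows. ∎

## B. Proof of Theorem 2.4

Each density varies by $O(\epsilon^\gamma)$ on a cell. We claim that

$$|D_g(f_1\|f_2)-D(z)|\le C\epsilon^{\gamma_g}.\tag{10}$$

For total variation, this holds because $\varphi$ is Lipschitz. For power divergences, expand $\varphi$ to second order about $z_x$. The linear term integrates to zero on cell $x$.

*Upper bound.* Fix $t\in(0,1-2\gamma_g/d)$ and take $1/\epsilon=\lfloor(tF\log F)^{1/d}\rfloor$. By Theorem 2.2 and (10), the MSE is at most

$$C(F\log F)^{-2\gamma_g/d}+F^{-(1-t)+o(1)}.$$

The first term dominates.

*Lower bound for $L\le8F\log F$.* Let $f_2=1$. Let $f_1$ be either $1$ or $1+c\epsilon^\gamma\sin(2\pi y_1/\epsilon)$. For small fixed $c$, both pairs belong to the class. They have the same cell averages, and their divergences differ by at least a constant times $\epsilon^{\gamma_g}$. So the MSE is at least a constant times $L^{-2\gamma_g/d}$. This also proves the claim about loads $o(\log F)$.

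*Lower bound for $L>8F\log F$.* Fix a small $\delta>0$. Give $\lfloor L/2\rfloor$ cells deterministic values $T_x$, equally spaced from $-\delta$ to $\delta$. Draw the other values from the prior of Section 4, with

$$\eta=\tau=1/2,\qquad k=\lceil\log F/\log\log F\rceil+2,\qquad\theta\in\{0,1\}.$$

Define $z$ by (1).

The random cells have load $\lambda'\ge4\log F$, so (6) applies to their bucket sums. Since $F\lambda'^{\,2-k}\le1$, the bound (6) tends to zero. Given $H$, the deterministic cells add known amounts to these sums. So the two laws of the table are at distance $o(1)$. As in (2), $D(z)$ concentrates within $O_P(L^{-1/2})$ of two values at distance $\Gamma\ge F^{-o(1)}$.

The law of the table, without $H$, is unchanged when the cells are permuted. It remains to realize a permutation of $z$ by Hölder densities.

Sort the values as $T_{(1)}\le\dots\le T_{(L)}$. Because of the deterministic values, consecutive gaps are at most $5\delta/L$. So there is a $5\delta$-Lipschitz function $T^*:[0,1]\to[-\delta,\delta]$ with $T^*(j/L)=T_{(j)}$.

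Number the cells lexicographically, with the first coordinate most significant. For $y$ in cell $j$ we have $|y_1-j/L|\le\epsilon$, and hence $|T^*(y_1)-T_{(j)}|\le5\delta\epsilon$. On cell $j$, add to $T^*(y_1)$ the multiple of

$$\prod_{l=1}^d2\sin^2(\pi y_l/\epsilon)$$

that makes its average equal to $T_{(j)}$. This product has average one on the cell and vanishes on its boundary. Its coefficient has modulus at most $5\delta\epsilon$.

The resulting function $\widetilde T$ on the cube is bounded by $C_d\delta$ and is $C_d\delta$-Lipschitz. For small $\delta$, the densities

$$f_l=\frac{1+e_l\widetilde T}{1+e_l\overline T},\qquad l=1,2,$$

belong to the class. Their cell averages are a permutation of $z$.

The error in (10) is $O(F^{-\gamma_g/d})=o(\Gamma)$. Lemma 4.2 gives MSE at least $F^{-o(1)}$, which exceeds the claimed rate. All these estimates are uniform over $L>8F\log F$. ∎

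## C. Proofs of Theorem 3.1 and Corollary 3.2

We use the matrix Chernoff inequality [19]. Suppose that independent positive semidefinite $r\times r$ matrices have norms at most $B$, and that the expectation of their sum has least eigenvalue $\mu$. Then the sum has least eigenvalue at least $\mu/2$, except with probability at most $r\exp(-\mu/(8B))$.

**Proof of Theorem 3.1.** Use the priors of Section 4, independently of $A$. Condition on a matrix $A$ that satisfies the leverage bound. Every column of $P$ then has squared norm at most $1/m$.

Let $\Pi$ be the diagonal projection onto the noise cells. The matrix $P\Pi P$ is a sum of independent positive semidefinite matrices of norm at most $1/m$, and its mean is $\eta P$. Hence

$$P\Pi P\succeq(\eta/2)P,$$

except with probability at most $L\exp(-\eta m/8)$. This probability tends to zero for $\eta=1/2$. If $m/\log L\to\infty$, it tends to zero for every fixed $\eta$.

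Condition on labels for which the inequality holds. Let $Q$ be the pseudoinverse of $P\Pi P$, and put $\kappa=2/\eta$. Then

$$Q=PQP,\qquad\|Q\|\le\kappa,\qquad P\Pi Q=P.$$

The first two properties, with the bound on the columns of $P$, show that $Q/\kappa$ is $m$-spread. So is its submatrix $W$ whose rows are the noise cells and whose columns are the signal cells. Extending vectors by zeros, the third property gives

$$PT=\delta P(S+U)=\delta P(\kappa WS+U).$$

The row space contains the all-ones vector, so $PT$ determines $\overline T$. By (1), it also determines $Aa$ and $Ab$. For $2\le k\le m$, Lemmas 4.3 and 4.5 show that the laws of the data under $\theta=0$ and $\theta=1$ are at distance at most

$$o(1)+\sqrt{Lm}\Big(\frac{C\log^3k}{mk}\Big)^{k/2}.$$

If $K'$ is bounded, then $m\ge L^c$, and this distance tends to zero for a large fixed $k$. If $K'\to\infty$, then $\log m=o(\log L)$, and it tends to zero for $k=\lceil(1+\xi)K'\rceil$ with any fixed $\xi>0$.

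In both cases $\Gamma_k\sqrt L\to\infty$, so Lemma 4.2 gives (7) for the sketch. The conclusions follow from Lemma 4.1, as in the proof of Theorem 2.3. ∎

**Proof of Corollary 3.2.** The upper bound uses one table. For the lower bound, let $A$ be the $JF\times L$ incidence matrix of the tables. Its row space contains the all-ones vector. Its columns $A_x$ are independent and identically distributed, with some second moment matrix $M$.

Permuting buckets within the tables preserves $M$ and acts transitively on the possible columns. So $A_x^\top M^+A_x$ is constant, and it equals its mean, $\operatorname{rank}M\le JF$.

Apply the matrix Chernoff inequality to the outer products of the vectors $(M^+)^{1/2}A_x$, on the range of $M$. This gives $AA^\top\succeq(L/2)M$, except with probability at most $JF\exp(-\lambda/(8J))=o(1)$. On that event,

$$P_{xx}=A_x^\top(AA^\top)^+A_x\le2J/\lambda\qquad\text{for all }x.$$

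Since $K\to\infty$, we have $\log L\sim\log F$. Theorem 3.1 therefore applies with $m=\lambda/(2J)$, where $m/\log L\to\infty$ and $K'\sim K$. ∎
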